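# Iterative minimization without eigenvectors: local convergence of order 1+2γ to transition states when the Hessian is γ-Hölder

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterative minimization formulation of Gao, Leng and Zhou converges locally and quadratically to a nondegenerate saddle point of a $C^4$ potential. Each of its cycles solves an eigenvalue problem and a convex minimization problem. We remove the eigenvalue problem, weaken the smoothness and raise the order. Given any direction of negative curvature at a nondegenerate index-1 saddle, a cycle made of three force calculations and one minimization converges locally with order $1+2\gamma$ if the Hessian is Hölder continuous with exponent $\gamma\in(0,1]$. The result holds in Hilbert spaces and extends to every finite index. In infinite dimension we prove a matching lower bound for deterministic algorithms whose subproblems are convex, affine in the potential and built from finitely many known vectors. These algorithms may use unlimited memory and a bounded number of forces and exact eigenvectors per cycle. For them, $C^{2,1/2}$ is the exact Hölder threshold for quadratic convergence.

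**Keywords:** Saddle point; Transition states; Iterative minimization; Conjugate directions; Order of convergence

## 1. Introduction

A system that leaves a metastable state under weak noise typically crosses an index-1 saddle point of its potential energy $V$. These transition states determine energy barriers and reaction rates. They are harder to compute than minima, because the search must climb in one direction and descend in all the others.

Most local methods climb along the min-mode, the eigenvector for the lowest Hessian eigenvalue. The dimer method [3] and the gentlest ascent dynamics [4] are standard examples, and both converge linearly. Gao, Leng and Zhou [1,2] introduced the iterative minimization formulation (IMF). A cycle of the IMF first computes the min-mode (the rotation step) and then minimizes an auxiliary function built from it. Their main theorem [1, Theorem 1] concerns a nondegenerate index-1 saddle of a $C^4$ potential. Near such a saddle the auxiliary function is strictly convex and the cycles converge quadratically. They identify rotation as a major part of the cost.

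Later work keeps the rotation step. Gu, Zhang, Zhang and Zhou [5] add a proximal term to the IMF and retain the quadratic rate. Du and Shi [6] obtain a quadratic rate for a cubic-regularized method under a Lipschitz Hessian; their eigenspace error must be of the size of the distance to the saddle. Yin, Zhang and Zhang [7] prove superlinear convergence of a Newton–BFGS method with exact eigenpairs. If the Hessian is only $\gamma$-Hölder, a step of the IMF or of Newton's method can have order as low as $1+\gamma$ (Appendix A.1).

An older idea is to maximize along some direction of negative curvature and to minimize in the conjugate directions. It is due to Sinclair and Fletcher [8] and was developed in [9,10]. We borrow this idea; we know of no proof of the orders below for those methods. The level set method of Lewis and Pang [11] also avoids eigenvectors and converges superlinearly.

This paper has two main results.

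* **Theorem 1** treats the IMF with a conjugate projector, obtained from two forces, in place of the min-mode projector, and with two explicit climbing steps. The local order is $1+2\gamma$. It is quadratic already for $C^{2,1/2}$ potentials and cubic under the hypotheses of [1], and no eigenvector is computed. The error estimate itself needs only a $C^1$ potential whose gradient has an expansion at the saddle.
* **Theorem 2** shows that, in infinite dimension, this order cannot be raised within a class of deterministic algorithms defined in Section 3.2. The class allows exact min-modes, exact line searches and full memory. The proof combines the resisting oracle of Nemirovsky and Yudin [12] and the successive perturbations of Brent, Winograd and Wolfe [13] with a sign argument for minimizers.

Section 2 gives the new formulation and its convergence. Section 3 discusses efficiency and proves the lower bound. Section 4 contains examples and Section 5 a summary. Appendix A compares the scheme with other methods.

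## 2. Iterative minimization formulation

### 2.1. The problem

Let $M$ be a real Hilbert space. We write $g=\nabla V$, $H=\nabla^2V$ and $(a\otimes b)x=\langle b,x\rangle a$, and we denote adjoints by ${}^{\mathsf T}$. A *modulus* is a concave nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(r)\to0$ as $r\to0$. It satisfies $\omega(cr)\le c\,\omega(r)$ for $c\ge1$.

**Assumption 1.** The potential $V$ is $C^1$ on a ball $|x-x_*|<R_0$, and on this ball
$$
|g(x)-A(x-x_*)|\le |x-x_*|\,\omega(|x-x_*|). \tag{1}
$$
Here $\omega$ is a modulus, and $A$ is a bounded self-adjoint operator with a bounded inverse. The negative spectral subspace of $A$ has finite dimension $k\ge1$.

Thus $x_*$ is a nondegenerate saddle of index $k$, and transition states correspond to $k=1$. The Hessian need not exist at every nearby point. If $V\in C^{2,\gamma}$, meaning that $H$ is Hölder continuous with exponent $\gamma\in(0,1]$, then (1) holds with $A=H(x_*)$ and $\omega(r)=Kr^\gamma$.

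Let $v_1,\dots,v_k$ be orthonormal, and let $U:\mathbb R^k\to M$ have these vectors as columns. For a fixed $a>0$, we call $U$ a *negative frame* if
$$
U^{\mathsf T}AU\le -aI. \tag{2}
$$
For $k=1$ this is a unit vector $v$ with $\langle v,Av\rangle\le-a$. The frame is an input of the method. It may be kept fixed, and it need not approach an eigenspace.

### 2.2. The formulation without rotation

Let $x$ be the current point. We stop if $g(x)=0$. Otherwise put $h=|g(x)|$, and let $W:\mathbb R^k\to M$ have the columns
$$
\ell_i=\frac{g(x+hv_i)-g(x)}{h},\qquad i=1,\dots,k.
$$
Define a projector $\Pi$ and a climbing step $T$ by
$$
\Pi=U(W^{\mathsf T}U)^{-1}W^{\mathsf T},\qquad T(z)=z-U(U^{\mathsf T}W)^{-1}U^{\mathsf T}g(z). \tag{3}
$$
For $k=1$ they are
$$
\Pi=\frac{v\otimes\ell}{\langle v,\ell\rangle},\qquad T(z)=z-\frac{\langle v,g(z)\rangle}{\langle v,\ell\rangle}\,v .
$$
Put $\bar x=T(x)$. For constants $\alpha,\beta$ with $\alpha+\beta>1$, the auxiliary function is
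$$
L(y;x)=(1-\alpha)V(y)+\alpha V\big(y-\Pi(y-\bar x)\big)-\beta V\big(\bar x+\Pi(y-\bar x)\big). \tag{4}
$$
With $\mathcal U$ the neighborhood given below, one cycle is
$$
\hat y\in\operatorname*{argmin}_{y\in\mathcal U}L(y;x),\qquad \Phi(x)=T(\hat y). \tag{5}
$$
Outside the minimization it uses $k+2$ forces. The original IMF has the same form, with $T$ the identity and $\Pi$ the orthogonal projector onto the min-mode at $x$.

**Theorem 1.** *Suppose that Assumption 1 holds, and fix $a>0$ and $\alpha+\beta>1$. There are a closed ball $\mathcal U$ centered at $x_*$ and a constant $C$ with the following properties, for every negative frame and every $x\in\mathcal U$ with $e:=|x-x_*|>0$.*

1. *The expressions (3) and (4) are well defined, and for all $y\in\mathcal U$,*
$$
|T(y)-x_*|\le C\big(e\,\omega(e)^2+|\nabla_y L(y;x)|\big). \tag{6}
$$
2. *Every minimizer $\hat y$ of $L(\cdot\,;x)$ on $\mathcal U$ satisfies $\nabla_yL(\hat y;x)=0$ and $|\hat y-x_*|\le e/2$.*
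3. *If $V$ is $C^2$, then $L(\cdot\,;x)$ is strongly convex on $\mathcal U$ and has exactly one minimizer there.*
4. *If $V$ is $C^2$ or $\dim M<\infty$, then from every $x^{(0)}\in\mathcal U$ the iteration $x^{(n+1)}=\Phi(x^{(n)})$ stays in $\mathcal U$ and converges to $x_*$, or stops there. Its errors satisfy*
$$
e_{n+1}\le C\,e_n\,\omega(e_n)^2 .
$$
*In particular, $e_{n+1}\le CK^2e_n^{1+2\gamma}$ when $\omega(r)=Kr^\gamma$.*

*The radius of $\mathcal U$ and $C$ depend only on $\alpha,\beta,a,k,R_0,\omega$, on bounds for $\|A\|$ and $\|A^{-1}\|$, and, in the $C^2$ case, on the modulus of continuity of $H$ at $x_*$.*

**Proof.** Take $x_*=0$, and let $\mathcal U$ have a small radius $R$.

*Step 1: the limiting operators.* Put
$$
P=U(U^{\mathsf T}AU)^{-1}U^{\mathsf T}A,\qquad Q=I-P,\qquad \hat A=A\big(I-(\alpha+\beta)P\big).
$$
By (2), $P$ and $Q$ are uniformly bounded projectors. They satisfy $QU=0$, $P^{\mathsf T}A=AP$ and $Q^{\mathsf T}A=AQ$. Hence $\hat A$ is self-adjoint, and
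$$
\langle \hat Ay,y\rangle=\langle AQy,Qy\rangle-(\alpha+\beta-1)\langle APy,Py\rangle .
$$
We have $\langle APy,Py\rangle\le0$ by (2). We also have $\langle AQy,Qy\rangle\ge0$. Otherwise $A$ would be negative definite on the span of $v_1,\dots,v_k,Qy$, which has dimension $k+1$. So $\hat A\ge0$. Its inverse $\big(Q-(\alpha+\beta-1)^{-1}P\big)A^{-1}$ is uniformly bounded. Therefore
$$
\hat A\ge cI\quad\text{for a constant }c>0. \tag{7}
$$

*Step 2: the computed operators.* Fix $y\in\mathcal U$ and put
$$
\rho=\max\{e,|y|\},\qquad \varpi=\omega(\rho),\qquad s=|y|+\rho\varpi,\qquad \tau=|\nabla_yL(y;x)| .
$$
By (1), $g(z)=Az+O(\varpi|z|)$ whenever $|z|=O(\rho)$. For small $R$, the length $h$ lies between two positive constant multiples of $e$. It follows that $W=AU+O(\varpi)$. Thus $U^{\mathsf T}W$ has a bounded inverse, and
$$
\Pi=P+O(\varpi),\qquad T(z)=Qz+O(\varpi|z|)\quad\text{for }|z|=O(\rho). \tag{8}
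$$
In particular $\bar x=O(\rho)$. Since $PQ=0$, we also get $\Pi\bar x=O(\rho\varpi)$.

*Step 3: the gradient of $L$.* Put $p=y-\Pi(y-\bar x)$ and $q=\bar x+\Pi(y-\bar x)$. Then
$$
|p|=O(s),\qquad |q|=O(\rho),\qquad Qp=Qy,\qquad \Pi q=\Pi y,
$$
and
$$
\nabla_yL=(1-\alpha)g(y)+\alpha(I-\Pi^{\mathsf T})g(p)-\beta\,\Pi^{\mathsf T}g(q).
$$
For the first two terms we have $g(y)=Ay+O(\varpi s)$ and
$$
(I-\Pi^{\mathsf T})g(p)=Q^{\mathsf T}Ap+O(\varpi s)=AQy+O(\varpi s).
$$
For the third term, put $\xi=q-T(q)$, which lies in the range of $U$. By (8) and $\Pi q=\Pi y$,
$$
\xi=Py+O(\rho\varpi),\qquad\text{so }|\xi|=O(s). \tag{9}
$$
By (3), $\Pi^{\mathsf T}g(q)=WU^{\mathsf T}\xi=A\xi+O(\varpi s)$. Altogether,
$$
A^{-1}\nabla_yL=(1-\alpha)y+\alpha Qy-\beta\xi+O(\varpi s). \tag{10}
$$

*Step 4: the error estimate.* We use (10) twice. First, inserting (9) gives
$$
\nabla_yL=\hat Ay+O(\rho\varpi),\qquad\text{and hence}\qquad s\le C(\tau+\rho\varpi). \tag{11}
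$$
Second, we apply $Q$ to (10). Since $Q\xi=0$, this gives $Qy=O(\tau+\varpi s)$. By (8) and (11),
$$
|T(y)|\le C(\tau+\varpi s)\le C'(\tau+\rho\varpi^2).
$$
If $|y|\le e$, this is (6). If $|y|>e$, then $\rho=|y|$, and (11) gives $\rho=O(\tau)$ for small $R$. So (6) holds in this case as well.

*Step 5: minimizers.* On the sphere $|y|=R$, (7) and (11) give $\langle\nabla_yL,y\rangle>0$ for small $R$. Every minimizer is therefore interior and has $\tau=0$. Then (11) gives $|\hat y|\le\rho/2$, which forces $\rho=e$. This proves statement 2.

If $V$ is $C^2$, then
$$
\nabla_y^2L=(1-\alpha)H(y)+\alpha(I-\Pi)^{\mathsf T}H(p)(I-\Pi)-\beta\,\Pi^{\mathsf T}H(q)\Pi .
$$
As $R\to0$ this tends uniformly to $(1-\alpha)A+\alpha AQ-\beta AP=\hat A$. Statement 3 follows from (7).

Under either hypothesis of statement 4 a minimizer exists. We apply (6) with $\tau=0$ and choose $R$ so that $C\omega(R)^2\le1/2$. ∎

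**Remark 1.** The two factors $\omega(e)$ have different origins. The minimization reduces the error to $O(e\,\omega(e))$. Up to a further factor $\omega(e)$, what remains lies in the range of $U$, where one climbing step removes it.

## 3. Iterative minimization algorithms

In this section $\omega(r)=Kr^\gamma$ with $0<\gamma\le1$, and we write $t=1+2\gamma$.

### 3.1. Stopping rule and superlinear efficiency

Estimate (6) allows inexact subproblems. Following the rule in [1, Eq. (13)], we fix $c_1>0$, accept any $y\in\mathcal U$ with
$$
|\nabla_yL(y;x)|\le c_1|g(x)|^{t}, \tag{12}
$$
and take $T(y)$ as the next point.

**Corollary 1.** *Under the hypotheses of Theorem 1, and from a sufficiently close starting point, the iteration with rule (12) reaches accuracy $\varepsilon$ in at most*
$$
\frac{\log|\log\varepsilon|}{\log(1+2\gamma)}+O(1) \tag{13}
$$
*cycles. Suppose in addition that $V$ is $C^2$, and that the inner solver starts at $y_0=x$, uses boundedly many forces per step and satisfies $|y_{i+1}-\hat y|\le c_2|y_i-\hat y|^{\nu}$ with fixed $c_2$ and $\nu>1$. Then the total number of forces is $O(\log|\log\varepsilon|)$.*

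**Proof.** By (6) and (12), $e_{n+1}\le Ce_n^t$, which gives (13). Fix $m$ with $\nu^m>t$. Since $|y_0-\hat y|\le2e$, we have $|\nabla_yL(y_m;x)|=O(e^{\nu^m})$. For small $e$, rule (12) therefore holds after at most $m$ inner steps. ∎

The hypothesis on the inner solver is the one used in [1, Section 3.3], where the cost was estimated heuristically as $(\log|\log\varepsilon|)^2$.

### 3.2. Optimality of the order

One might hope to raise the order by restoring the rotation step, by reusing earlier cycles, or by changing the auxiliary function. We now define a class of algorithms that may do all three.

Fix a unit vector $v$ and a number $0<\eta\le1/10$. Put $J=I-2v\otimes v$, and let $B$ be the closed unit ball. Let $\mathcal V$ be the set of $V\in C^2(M)$ such that
$$
|g(0)|\le\eta,\qquad \|H(x)-J\|\le\eta,\qquad \|H(x)-H(x')\|\le\eta|x-x'|^\gamma\qquad(x,x'\in B).
$$
The map $x\mapsto x-Jg(x)$ is an $\eta$-contraction of $B$ into $2\eta B$. So each $V\in\mathcal V$ has exactly one critical point $x_*$ in $B$, and it is a nondegenerate index-1 saddle.

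An algorithm learns about $V$ through queries. Each query names a finite-dimensional subspace $E$. The answer consists of the whole restriction $V|_E$ together with one of the following, as the algorithm chooses.

* **Force:** the vector $g(x)$ or $H(x)b$, where $x\in E\cap B$ and $b\in E$.
* **Rotation:** the negative eigenvalue of $H(x)$ and its unit eigenvector $m$, signed so that $\langle m,v\rangle>0$, where $x\in E\cap B$.
* **Minimization:** the minimizer over a convex set $D$ of
$$
L^V(y)=\psi(y)+\sum_{i=1}^{r}c_i(y)\,V\big(a_i(y)+\theta_i(y)y\big)+c_0\langle H(x)(y-x),y-x\rangle . \tag{14}
$$

In (14), $x\in E$, $c_0\in\mathbb R$, and $r$ is arbitrary. The real functions $\psi,c_i,\theta_i$ and the $E$-valued functions $a_i$ are continuous on $D$. These functions, and membership in $D$, may depend on $y$ only through $|y|$ and the orthogonal projection of $y$ onto $E$.

The algorithm is deterministic. Each query and each reported approximation may be any function of all earlier answers. We call the algorithm *admissible* if, for every $V\in\mathcal V$, each objective it poses is convex on $D$ and has a unique minimizer there. Appendix A.2 lists subproblems of the form (14).

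**Theorem 2.** *Let $\dim M=\infty$. There is a constant $C=C(\gamma,\eta)$ such that, for every admissible algorithm, there is a $V\in\mathcal V$ on which every reported approximation $\hat x$ satisfies*
$$
|\hat x-x_*|\ge\exp\Big(-C\,t^{\,n}\Big(1+\sum_{i=0}^nN_i\,t^{-i}\Big)\Big). \tag{15}
$$
*Here $n$ is the number of minimizations made so far, and $N_i$ counts the other queries so far that were preceded by exactly $i$ minimizations. For $\gamma=1$ the theorem remains true if $\mathcal V$ is restricted throughout to polynomials of degree at most three.*

**Corollary 2.** *Let $\dim M=\infty$, and consider admissible algorithms whose $N_i$ are uniformly bounded. Each of them needs at least $\log|\log\varepsilon|/\log(1+2\gamma)-O(1)$ minimizations to reach accuracy $\varepsilon$ on all of $\mathcal V$, and one of them attains (13). In particular, convergence of order at least two per minimization on all of $\mathcal V$ is possible if and only if $\gamma\ge1/2$.*

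**Proof.** The lower bound follows from (15). For the upper bound, Theorem 1 applies uniformly on $\mathcal V$, with the frame $v$ and $a=9/10$. Let $R$ be the radius of $\mathcal U$. A bounded number of steps $x\mapsto x-Jg(x)$ gives $|x-x_*|\le R/4$. From then on we run (5), minimizing over $D=\{|y-x|\le R/2\}$. This ball lies in $\mathcal U$ and contains $\hat y$. The objective (4) has the form (14) with $E=\operatorname{span}\{x,v,\ell\}$. ∎

### 3.3. Proof of the lower bound

For a unit vector $u$ we write $x_u=\langle u,x\rangle$. The first lemma describes perturbations that an algorithm cannot see.

**Lemma 1.** *Run an admissible algorithm on $V\in\mathcal V$. Let $F$ be a finite-dimensional subspace containing all subspaces named and all vectors returned in the first $j$ queries. Suppose that $V'=V+\phi\in\mathcal V$, and that $\phi$ and $\nabla\phi$ vanish on $F$. Then the first $j$ queries and answers for $V'$ are the same as for $V$.*

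**Proof.** We argue query by query. Values and forces on $F$ agree. Differentiating $\nabla\phi=0$ along $F$ gives $\nabla^2\phi(x)b=0$ for $x,b\in F$. So the products $H(x)b$ agree. A returned min-mode remains an eigenvector with the same negative eigenvalue, and hence remains the min-mode.

Let $y\in F$ be a returned minimizer. As $y'\to y$ in $D$, the point $a_i(y')+\theta_i(y')y'$ tends to a point of $F$, and its distance from $F$ is $O(|y'-y|)$. Moreover,
$$
\langle\nabla^2\phi(x)(y'-x),y'-x\rangle=\langle\nabla^2\phi(x)(y'-y),y'-y\rangle .
$$
Thus $L^{V'}(y')-L^V(y')=O(|y'-y|^2)$. Take $y''\in D$ and $y'=y+s(y''-y)$. By admissibility $L^{V'}$ is convex, so
$$
s\big(L^{V'}(y'')-L^{V'}(y)\big)\ge L^{V'}(y')-L^{V'}(y)\ge-O(s^2).
$$
Letting $s\downarrow0$ shows that $y$ minimizes $L^{V'}$, and the minimizer is unique. ∎

The second lemma restricts how a minimizer can respond to a perturbation. The saddle point will respond in the opposite way.

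**Lemma 2.** *Consider a subproblem (14), and let $u,w\perp E$ be orthonormal. Let $V,\sigma\in C^2(M)$ be even in $x_w$, and put*
$$
V_\pm(x)=V(x)+\sigma(x)(\pm x_u+x_w).
$$
*If $L^{V_+}$ and $L^{V_-}$ have unique minimizers $y^+$ and $y^-$ on $D$, then $y^+_uy^+_w\ge0$ or $y^-_uy^-_w\le0$.*

**Proof.** Since $a_i(y)$ and $x$ lie in $E$, we have $L^{V_\pm}(y)=L^V(y)+(\pm y_u+y_w)\Lambda(y)$, where
$$
\Lambda(y)=\sum_i c_i(y)\theta_i(y)\,\sigma\big(a_i(y)+\theta_i(y)y\big)+2c_0\langle\nabla\sigma(x),y-x\rangle .
$$
The set $D$ and the functions $L^V$ and $\Lambda$ are invariant under $y_w\mapsto-y_w$.

Suppose that $y^+_uy^+_w<0<y^-_uy^-_w$. Comparing each minimizer with its reflection gives $y^\pm_w\Lambda(y^\pm)<0$. Hence
$$
y^+_u\Lambda(y^+)>0>y^-_u\Lambda(y^-).
$$
On the other hand, adding $L^{V_+}(y^+)\le L^{V_+}(y^-)$ and $L^{V_-}(y^-)\le L^{V_-}(y^+)$ gives $y^+_u\Lambda(y^+)\le y^-_u\Lambda(y^-)$. This is a contradiction. ∎

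**Proof of Theorem 2.** We begin with two observations. First, if $V'\in\mathcal V$ has the saddle $z'$ and $z\in B$, then
$$
z'-z=-\bar H^{-1}\nabla V'(z),\qquad \|\bar H^{-1}-J\|\le1/9, \tag{16}
$$
where $\bar H$ is the mean Hessian on the segment between the two points. In particular, $|z'-z|\le2|\nabla V'(z)|$.

Second, say that $V$ *splits along* a finite-dimensional subspace $X\ni v$ if
$$
V(x+x')=V(x)+\tfrac12|x'|^2\qquad\text{for }x\in X,\ x'\perp X .
$$
In that case the saddle lies in $X$, and so does the vector returned by any query with $E\subset X$. Indeed, each of these vectors is uniquely determined and is therefore fixed by the reflection in $X$.

Fix a small $\mu\le1/16$ and a unit vector $f_0\perp v$. We start from the potential $\frac12\langle x,Jx\rangle-\mu x_{f_0}$ and add two terms for each query. Throughout, $z$ denotes the saddle of the current potential. Step 4 verifies that every potential in the construction lies in $\mathcal V$. That verification uses only $|z|\le1$ for the earlier saddles, so it applies inductively.

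After $j$ queries we maintain the following.

* A finite-dimensional subspace $E_j\ni v$ contains all subspaces named and all vectors returned so far.
* The potential splits along $E_j\oplus\mathbb Rf_j$, where $f_j\perp E_j$ is a unit vector.
* The distance $d_j=\operatorname{dist}(z,E_j)=z_{f_j}$ is positive.

Initially $E_0=\mathbb Rv$ and $d_0=\mu$. Every term added after query $j$ will vanish with its gradient on $E_j$. By Lemma 1, earlier answers never change.

*Step 1: a new direction.* The first $j-1$ answers determine the current approximation $\hat x_{j-1}$ and the $j$-th query, with its subspace $E$. Let $F$ be the span of $E_{j-1}$, $f_{j-1}$, $\hat x_{j-1}$ and $E$. Choose orthonormal vectors $u=u_j$ and $w=w_j$ orthogonal to $F$, and add the term
$$
-\mu\,x_{f_{j-1}}x_u .
$$
By (16) the saddle moves by at most $2\mu d_{j-1}$. The new saddle lies in $F\oplus\mathbb Ru$ and satisfies $z_u=\mu z_{f_{j-1}}$. Writing $\delta=\delta_j=z_u$, we obtain
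$$
\tfrac12\mu d_{j-1}\le\delta_j\le2\mu d_{j-1}. \tag{17}
$$

In Step 2 or Step 3 we add a second term, which moves the saddle to a point $z'$. We also find a line $\Gamma$ through the origin of the $(u,w)$-plane that contains the projection of the returned vector. We then set $E_j=F\oplus\Gamma$, and let $f_j$ be the unit normal to $\Gamma$ in that plane on the side of $z'$. Thus $d_j$ is the distance from $(z'_u,z'_w)$ to $\Gamma$.

*Step 2: a force or a rotation.* Add $\mu x_ux_w$. Then
$$
|z'-z|\le2\mu\delta,\qquad z'_u\ge\tfrac34\delta,\qquad z'_w=-\mu z'_u .
$$
A returned vector $g(x)$ or $H(x)b$ has zero $w$-component. A min-mode $m$, whose eigenvalue is some $\lambda\le-9/10$, satisfies $m_w+\mu m_u=\lambda m_w$. In both cases we can take $\Gamma=\{x_w=-\vartheta\mu x_u\}$ with $0\le\vartheta\le10/19$. Hence
$$
d_j=\frac{(1-\vartheta)\mu z'_u}{\sqrt{1+\vartheta^2\mu^2}}\ge\tfrac14\mu\delta_j . \tag{18}
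$$

*Step 3: the $n$-th minimization.* Fix a smooth function $\chi_0$ equal to $1$ on $[0,1/16]$ and to $0$ on $[1/4,\infty)$. Put
$$
\chi(x)=\begin{cases}\chi_0(|x-z|^2/\delta^2),&\gamma<1,\\ x_u/\delta,&\gamma=1,\end{cases}
\qquad \kappa=\mu2^{-n}\delta^\gamma,\qquad \sigma(x)=\kappa\langle v,x-z\rangle\chi(x).
$$
Consider the potentials $V_\pm$ of Lemma 2. Both added terms vanish with their gradients on $F$. So the algorithm poses the same query for both, and by admissibility both subproblems have unique minimizers. By Lemma 2 we can choose the sign so that the returned vector $y$ satisfies $\pm y_uy_w\ge0$. We keep that potential and take $\Gamma$ inside $\{\pm x_ux_w\ge0\}$.

We have $\nabla V_\pm(z)=\pm\kappa\delta v$ and $Jv=-v$. Therefore (16) gives
$$
|z'-z|\le2\kappa\delta\le2\mu\delta,\qquad \pm\langle v,z'-z\rangle\ge\tfrac12\kappa\delta .
$$
On the ball $|x-z|<\delta/4$ we have $\chi\ge3/4$ and $\partial_w\chi=0$. So the equation $\partial_wV_\pm(z')=0$ reads $z'_w=-\sigma(z')$. It follows that
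$$
z'_u\ge\tfrac34\delta,\qquad \pm z'_w\le-\tfrac14\kappa^2\delta .
$$
The point $(z'_u,z'_w)$ thus lies in an open quadrant that $\Gamma$ does not meet. Hence
$$
d_j\ge\min\{|z'_u|,|z'_w|\}\ge\tfrac14\kappa^2\delta=\tfrac14\mu^24^{-n}\delta_j^{\,t}. \tag{19}
$$

*Step 4: membership in $\mathcal V$.* The planes $\operatorname{span}\{u_j,w_j\}$ are orthogonal to each other and to $f_0$. So each of the sequences $(f_j)$, $(u_j)$, $(w_j)$ is orthonormal. By Bessel's inequality, the quadratic terms of Steps 1 and 2 sum to a bounded quadratic form whose Hessian has norm $O(\mu)$. The same bound holds for all partial sums, and their gradients converge pointwise.

For $\gamma<1$, the term added in Step 3 is $\kappa\delta^2\Psi\big((x-z)/\delta\big)$, where
$$
\Psi(\xi)=\xi_v\,\chi_0(|\xi|^2)\big(\pm(1+\xi_u)+\xi_w\big).
$$
The derivatives of $\Psi$ up to order three are bounded by an absolute constant. For $\gamma=1$, the term is the cubic polynomial
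$$
\mu2^{-n}\langle v,x-z\rangle\,x_u(\pm x_u+x_w).
$$
Since $\delta\le|z|\le1$, in both cases the $C^{2,\gamma}$ norm of the term on any fixed ball is $O(\mu2^{-n})$.

No added term changes $g(0)=-\mu f_0$. If $\mu$ is a small enough multiple of $\eta$, all intermediate potentials and their limit $V$ therefore belong to $\mathcal V$. For $\gamma=1$ they are polynomials of degree at most three. By Lemma 1, the algorithm receives the constructed answers when it runs on $V$.

*Step 5: the error.* In Steps 2 and 3 we have $d_j\le\delta_j+|z'-z|\le2\delta_j$. So $\delta_{j+1}\le4\mu\delta_j$ by (17). After Step 1 for query $j$, the saddle moves in total by at most
$$
\sum_{i\ge j}(2\mu\delta_i+2\mu d_i)\le\frac{6\mu}{1-4\mu}\,\delta_j\le\tfrac12\delta_j .
$$
The saddles therefore converge. Their limit is the saddle $x_*$ of $V$, because the gradients converge pointwise and are uniformly Lipschitz on $B$. Since $\hat x_{j-1}\perp u_j$,
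$$
|\hat x_{j-1}-x_*|\ge\langle u_j,x_*\rangle\ge\tfrac12\delta_j .
$$

Finally, consider $t^{-n}\log(1/\delta_j)$, where $n$ counts the minimizations before query $j$. For $j=1$ it is at most $\log(2/\mu^2)$. By (17) and (18), a force or rotation increases it by at most $Ct^{-n}$. By (17) and (19), the $n$-th minimization increases it by at most $Cnt^{-n}$. Since $\sum_n nt^{-n}<\infty$, (15) follows. ∎

**Remark 2.** If every named subspace has dimension at most $b$, each query adds at most $b+3$ dimensions to the construction. So (15) also holds in $\mathbb R^d$ for the first $\lfloor (d-2)/(b+3)\rfloor-1$ queries.

## 4. Examples

The examples below are worked out analytically.

### 4.1. A 2D example

Let $V(s,u)=\frac12(u^2-s^2)+su^2$, $v=(1,0)$ and $\alpha=\beta=1$. At $x=(s_0,u_0)$ we get $\ell=(-1,2u_0)$ and $\bar x=(u_0^2,u_0)$. The subproblem reduces to minimizing $V$ on the line $s=2u_0u-u_0^2$, where
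$$
V=\tfrac12u^2+\tfrac12u^4-\tfrac12(u-u_0)^4 .
$$
Near the origin, therefore, $\Phi(x)=(u_1^2,u_1)$ with
$$
u_1+2u_1^3=2(u_1-u_0)^3,\qquad\text{so}\qquad u_1=-2u_0^3+O(u_0^5).
$$
From $u_0=0.1$ this recursion gives approximately $-2.1\times10^{-3}$, $1.9\times10^{-8}$ and $-1.4\times10^{-23}$. The recursion is unchanged if $V$ and $v$ are transported by an invertible linear change of variables. After such a change, $v$ is in general not an eigenvector at the saddle.

### 4.2. Particle models with limited smoothness

The Hertzian contact energy $\sum_{i<j}(r_{ij}-|x_i-x_j|)_+^{5/2}$ is $C^{2,1/2}$ wherever the particles are distinct. It is not $C^3$ where a pair just touches. Once rigid motions are removed, Theorem 1 gives quadratic convergence at every nondegenerate saddle, including those with such a pair.

More generally, let $V$ be any potential on $\mathbb R^d$ with a locally Lipschitz gradient. By Rademacher's theorem and the area formula, $g$ maps the set where its derivative is undefined or singular onto a null set. For almost every constant load $f$, every critical point of $V(x)-\langle f,x\rangle$ therefore has an invertible Hessian. Those of positive index satisfy Assumption 1 for some modulus. Given a negative frame, the iteration (5) converges to them locally and superlinearly.

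### 4.3. A semilinear elliptic energy

Let $\Omega\subset\mathbb R^3$ be a bounded domain, $M=H_0^1(\Omega)$ with the Dirichlet norm, and $2<r\le3$. Consider
$$
V(u)=\int_\Omega\Big(\tfrac12|\nabla u|^2-\tfrac1r|u|^r\Big).
$$
Since $\big||b|^{r-2}-|b'|^{r-2}\big|\le|b-b'|^{r-2}$, the Hölder and Sobolev inequalities give $V\in C^{2,r-2}$. A critical point $u_*\ne0$ satisfies
$$
\langle H(u_*)u_*,u_*\rangle=-(r-2)\|u_*\|^2 .
$$
Near $u_*$, the normalized current iterate is thus itself a direction of negative curvature. If $u_*$ is nondegenerate and has index 1, Theorem 1 gives local order $2r-3$. The usual estimate for Newton's method gives order $r-1$.

## 5. Summary

Near a nondegenerate transition state, iterative minimization does not need the min-mode. One direction of negative curvature and three forces per cycle give order $1+2\gamma$ for a $\gamma$-Hölder Hessian. In infinite dimension this order is optimal among the admissible algorithms of Section 3.2 that make boundedly many other queries per minimization. Smoothness beyond a Lipschitz Hessian does not help those algorithms.

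The convergence result is local, and a negative frame must be supplied. The lower bound does not cover randomized algorithms, objectives that are nonlinear in $V$, or the asymptotic regime in a fixed finite dimension.

## Appendix A. Connection with other methods

### A.1. The original IMF and Newton's method

The quadratic estimate in [1, Theorem 1(5)] does not extend to any Hölder exponent below one.

**Proposition 1.** *Let $0<\gamma<1$. There are a potential $V\in C^{2,\gamma}(\mathbb R^2)$ with a nondegenerate index-1 saddle at $0$ and points $x_j\to0$ with the following property. For any $\alpha+\beta>1$ there is $c>0$ such that, for large $j$, one cycle of the original IMF from $x_j$ leaves an error of at least $c|x_j|^{1+\gamma}$. The same holds for one Newton step.*

**Proof.** Put $J=\operatorname{diag}(-1,1)$, $e_j=2^{-j}$ and $x_j=(e_j,e_j)$. Let $\varphi$ be smooth, supported in $|\xi|\le1/10$, and equal to $\xi_1\xi_2$ near $0$. Set
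$$
V(x)=\tfrac12\langle x,Jx\rangle+\sum_{j\ge1}e_j^{2+\gamma}\varphi\big((x-x_j)/e_j\big).
$$
The terms of the sum have disjoint supports and uniformly Hölder Hessians, so $V\in C^{2,\gamma}$.

The min-mode at $x_j$ is $m=(\cos\theta,-\sin\theta)$, where $\tan2\theta=e_j^\gamma$. Put $m'=(\sin\theta,\cos\theta)$. For large $j$ the lines $\mathbb Rm$ and $\mathbb Rm'$ miss all the supports. The gradient of the original auxiliary function at $y=0$ is therefore
$$
-\sin2\theta\,\big(\alpha\langle m,x_j\rangle m'-\beta\langle m',x_j\rangle m\big).
$$
Its norm is asymptotic to $(\alpha^2+\beta^2)^{1/2}e_j^{1+\gamma}$. This gradient is uniformly Lipschitz in $y$, so all its zeros are at distance at least $ce_j^{1+\gamma}$ from $0$.

The Newton step gives $H(x_j)^{-1}(H(x_j)-J)x_j$, whose norm is asymptotic to $\sqrt2\,e_j^{1+\gamma}$. ∎

### A.2. Other subproblems

For index 1, the following have the form (14) once $E$ contains the current point and the vectors already computed:

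* the auxiliary functions $L$ and $\tilde L$ of [1, Eqs. (3) and (26)];
* the proximal objective of [5], when the penalty is a function of $|y-x|$;
* the cubic model of [6];
* the minimization of $V$ on a ball in a known hyperplane, which is the ideal form of the descent phase in [8–10].

Exact line searches and searches within the span of earlier iterates are also covered, since each answer includes $V|_E$.

The minimax method of Li and Zhou [14] lies outside the class, as does the minimization of $|\nabla V|^2$. Their objectives are nonlinear in $V$, and solving one such subproblem exactly already solves the whole saddle problem.
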